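# Lifting Kernel-Based Interior Point Iterations from Convex Quadratic to Linear Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Complexity bounds for kernel-based interior point methods are usually carried from linear optimization (LO) to convex quadratic programming (CQP) by repeating their proofs. We ask whether the iterations themselves can be carried back. Under a stability condition, we show that $K$ iterations on a CQP with $n$ variables are exactly the first $n$ coordinates of $K$ iterations on a linear program, with the same step sizes and barrier parameters. For the large-update algorithm of Boudjellal, Roumili and Benterki, run for at most a small multiple of $\sqrt n$ barrier updates, $72K$ additional variables suffice, whatever the rank of the Hessian. For Wolfe line searches and any kernel, the worst-case length of an outer iteration, over all dimensions, is the same for LO and CQP. For large updates and eligible kernels, worst-case counts up to order $n$ also transfer in comparable dimension, with an arbitrarily small tolerance in the tests of the algorithm. For complete executions, this transfer requires a cap on the step size.

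**Key Words:** Convex quadratic programming, Linear optimization, Interior point methods, Kernel function, Worst-case complexity.

**Contents**

1. Introduction
2. Preliminaries
3. Kernel functions and their properties
4. Construction of the linear program
5. Transfer of iteration bounds
6. The parameterized kernel function
7. Examples
8. Conclusion

## 1. Introduction

Convex quadratic programming (CQP) is the closest relative of linear optimization (LO), and primal-dual interior point methods treat the two with almost the same linear system. As a rule, a bound is first proved for LO, and the proof is then redone for CQP or for linear complementarity problems. This was the case for path following [8,11], and again for the methods based on kernel functions [2,12], whose analysis was extended in [5,9].

In 2022, Boudjellal et al. [4] studied CQP with the kernel function

$$\psi_p(t)=t^2-t+\frac{t^{-(p+1)}-1}{p+1},\qquad p>0, \tag{1.1}$$

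and obtained the large-update bound $O\big((p+2)n^{\frac{p+3}{2(p+2)}}\log\frac n\varepsilon\big)$. Their Remark 5.2 concludes that every kernel function gives the same complexity for CQP as for LO. What the argument shows is that one method of proof gives the same upper bound twice. The primal and dual directions are orthogonal in LO but not in CQP, so a sharper analysis might separate the two cases. This raises a question:

> Can a quadratic objective make the algorithm do anything that it cannot do on a linear program of about the same size?

The closest results that we know of do not answer it. In 1997, Anitescu et al. [1] showed that interior point results pass between different formulations of the linear complementarity problem. Those transformations do not produce a linear program. In 2001, Ben-Tal and Nemirovski [3] gave a polyhedral approximation which, for a quadratic of rank $r$, uses $O(r\log\frac1\varepsilon)$ new variables. It preserves approximate solutions, but not iterates.

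In this paper, we append coordinates to a given run on a CQP so that it becomes exactly a run on a linear program. We obtain the following results.

- For any kernel and a Wolfe line search, the worst-case length of an outer iteration, for given initial proximity and threshold and over all dimensions, is the same for LO and CQP. For strongly convex kernels and large updates, counts up to order $n$ transfer with a constant factor in the dimension and a small tolerance in the line search (Corollary 5.2).
- For eligible kernels, total large-update counts up to a small multiple of $n$ transfer with a factor $1+\nu$ in the dimension and a tolerance of order $\nu$. Here the steps must be capped at a small multiple of $\nu/J$, where $J$ is the number of barrier updates (Corollary 5.4).
- For the large-update algorithm of [4] with $J\le c_1\sqrt n$, a run of $K$ steps needs at most $72K$ additional variables (Theorem 6.1). Some runs arbitrarily close to runs of that algorithm need at least $K$ (Example 1).

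Unlike the extensions in [4,5,9], these transfers do not depend on how the bound for LO is proved.

Several ideas come from other subjects. Describing a run by a Gram matrix is standard in performance estimation [13]. Enlarging the space to turn an inequality into an identity for finitely many steps is the idea of Egerváry's dilation [6]. The input and output in Section 4 are a scaled form of Minty's change of variables [10], and the elimination is modelled on the Schur algorithm [7].

Section 2 fixes the definitions, and Section 3 collects facts on kernels. Section 4 constructs the linear program, and Section 5 transfers iteration bounds. Section 6 treats (1.1), Section 7 shows two limits of the construction, and Section 8 concludes.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Products, quotients and scalar functions of vectors are taken componentwise. For a sequence $(x^k)$, we put $Dx^k=x^{k+1}-x^k$.

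## 2. Preliminaries

### 2.1. The problem and the search directions

We consider

$$\min\{\langle c,x\rangle+\tfrac12\langle x,Qx\rangle : Ax=b,\ x\ge0\},$$

where $x\in\Re^n$, the matrix $Q$ is symmetric positive semidefinite, and $A$ has full row rank (possibly no rows). LO is the case $Q=0$. A pair $(x,z)>0$ is *strictly feasible* if $Ax=b$ and $A^ty+z-Qx=c$ for some $y$.

A *kernel function* is a twice differentiable $\psi$ on $]0,\infty[$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$, which tends to $\infty$ at both ends. For $\mu>0$, put

$$v=\sqrt{xz/\mu},\qquad \Phi=\sum_i\psi(v_i),\qquad \delta=\tfrac12\|\psi'(v)\|,\qquad H(t)=\psi'(t)/t.$$

The search direction of [2,4] is the unique solution of

$$A\Delta x=0,\qquad A^t\Delta y+\Delta z-Q\Delta x=0,\qquad \frac{\Delta x}{x}+\frac{\Delta z}{z}=-H(v). \tag{2.1}$$

The scaled directions $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$ satisfy $d_x+d_z=-\psi'(v)$. Hence $d_xd_z\le\psi'(v)^2/4$ and $\langle d_x,d_z\rangle\le\delta^2$.

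### 2.2. Runs and the generic algorithm

A *run* of length $K$ consists of strictly feasible pairs $(x^k,z^k)$, $0\le k\le K$, and positive numbers $\mu_k,\alpha_k$, $0\le k<K$, such that $(Dx^k,Dz^k)$ is $\alpha_k$ times the direction at $(x^k,z^k;\mu_k)$. We write $\Phi_k,\delta_k$ for the values at this point. We write $f_k(\alpha)$ for the change of $\Phi$ under a trial step $\alpha$, so that $f_k'(0)=-2\delta_k^2$.

The generic algorithm has parameters $\tau>0$ and $0<\theta<1$. It passes through *states* $(x,z;\mu)$, starting from one with $\Phi\le\tau$ and $\mu=\mu^{\rm in}$. When $\Phi\le\tau$, it makes the *update* $\mu:=(1-\theta)\mu$. When $\Phi>\tau$, it takes a step.

An *execution* is a finite initial part of this process, and its steps form a run. A *recentering run* is a run with constant $\mu_k$ and with $\Phi_k>\tau$ for all $k<K$. The steps of one outer iteration form such a run.

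We use the sufficient decrease condition

$$f_k(\alpha_k)\le-\sigma\alpha_k\delta_k^2,\qquad 0<\sigma\le1. \tag{2.2}$$

For $\sigma'>\sigma$, the *Wolfe rule* $W(\sigma,\sigma')$ with cap $\alpha^*\le1$ accepts a step $\alpha_k\le\alpha^*$ if (2.2) holds strictly and either $\alpha_k=\alpha^*$ or $|f_k'(\alpha_k)|<\sigma'\delta_k^2$.

### 2.3. Liftings

A *lifting* of a run, with $N$ additional variables, is a run on an LO problem with $n+N$ variables that has the same $\psi,\mu_k,\alpha_k$ and whose first $n$ coordinates are $(x^k,z^k)$. Its quantities carry a hat. The lifting is *$\nu$-close* if, for every $k<K$:

1. $\Phi_k\le\hat\Phi_k\le(1+\nu)\Phi_k$ and $\delta_k^2\le\hat\delta_k^2\le(1+\nu)\delta_k^2$;
2. a trial step $\alpha\in[0,2\alpha_k]$ is strictly feasible in one problem exactly when it is in the other, and then $|\hat f_k'(\alpha)-f_k'(\alpha)|\le\nu\delta_k^2$.

**Lemma 2.1.** *If a run obeys $W(\sigma,\sigma')$ and $\nu<\sigma/2$, then a $\nu$-close lifting obeys $W(\sigma-2\nu,\sigma'+\nu)$ with the same cap.*

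**Proof.** Integrating the bound on the derivatives gives

$$\hat f_k(\alpha_k)<-(\sigma-\nu)\alpha_k\delta_k^2\le-\frac{\sigma-\nu}{1+\nu}\,\alpha_k\hat\delta_k^2\le-(\sigma-2\nu)\alpha_k\hat\delta_k^2.$$

If $\alpha_k<\alpha^*$, then $|\hat f_k'(\alpha_k)|<(\sigma'+\nu)\delta_k^2\le(\sigma'+\nu)\hat\delta_k^2$. □

## 3. Kernel functions and their properties

Since $\psi'(t)/(t-1)$ is bounded for $0<|\log t|\le1$, every kernel has a constant $M\ge1$ such that

$$|\psi'(t)|\le M|t-1|\qquad\text{for }|\log t|\le1/M. \tag{3.1}$$

If $\psi''\ge m>0$, then $\frac m2(t-1)^2\le\psi(t)\le\psi'(t)^2/(2m)$ by strong convexity. Thus

$$\tfrac m2\|v-e\|^2\le\Phi\le\tfrac2m\delta^2. \tag{3.2}$$

**Lemma 3.1.** *Let $\psi''\ge m>0$. A recentering run with (2.2) and $\alpha_k\le\alpha^*$ satisfies*

$$\sum_k\alpha_k\le\frac{2\Phi_0}{\sigma m\tau},\qquad \sum_k\alpha_k^2\delta_k^2\le\frac{\alpha^*\Phi_0}{\sigma}.$$

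**Proof.** Summing (2.2) gives $\sum_k\alpha_k\delta_k^2\le\Phi_0/\sigma$, and (3.2) gives $\delta_k^2\ge m\tau/2$. □

For complete executions we need two of the five conditions that define an eligible kernel in [4]:

$$\psi'''(t)<0,\qquad t\psi''(t)-\psi'(t)>0\qquad(t>0). \tag{E}$$

**Lemma 3.2.** *Let $\psi$ satisfy* (E).

(i) *$H$ increases strictly to the limit $m=\inf\psi''$, and $m>0$.*

(ii) *There is $M\ge1$ with $\psi''(t)\le M$ for $\log t\ge-1/M$. Any such $M$ satisfies (3.1), and on this range $-2\le H(t)\le m\le M$ and $0<tH'(t)\le3M$.*

(iii) *There is $R\ge1$, depending only on $m$, $\theta$ and $\tau/n$, such that $\tau\ge n/R$ and $\Phi\le Rn$ in every state of an execution with (2.2).*

**Proof.** We have $tH'=\psi''-H>0$. Since $\psi''$ decreases to $m$, l'Hôpital's rule gives $H(t)\to m$ as $t\to\infty$. Hence $m>H(1)=0$.

For (ii), one may take $M=\max\{1,\psi''(\exp(-1))\}$. For $t\le1$ in the stated range, $-H(t)\le M(1/t-1)\le2$. The other assertions follow.

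For (iii), steps decrease $\Phi$. Since $\psi'(t)\le mt$, an update increases $\Phi$ by at most $\frac{m\theta}{2(1-\theta)}\|v\|^2$. Before an update, $\|v\|\le\sqrt n+\sqrt{2\tau/m}$ by (3.2). □

Under (E), $m$ and $M$ always denote the constants of this lemma.

## 4. Construction of the linear program

### 4.1. Trajectories and Gram matrices

Fix continuous functions $\gamma_0,\dots,\gamma_{K-1}$ on $]0,\infty[$. A *trajectory* is a sequence of positive pairs $(x^k,z^k)$, $0\le k\le K$, of any dimension, such that

$$\frac{Dx^k}{x^k}+\frac{Dz^k}{z^k}=\gamma_k(x^kz^k). \tag{4.1}$$

Its *Gram matrix* is $G_{jk}=\langle Dx^j,Dz^k\rangle$, for $0\le j,k<K$. Joining the coordinates of two trajectories adds their Gram matrices. The *mirror* $(z^k,x^k)$ is a trajectory with Gram matrix $G^t$.

A run is a trajectory for

$$\gamma_k(w)=-\alpha_kH\big(\sqrt{w/\mu_k}\big). \tag{4.2}$$

By (2.1), its Gram matrix is $G_{jk}=\langle Dx^j,QDx^k\rangle$. This matrix is symmetric positive semidefinite, and

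$$G_{kk}=\mu_k\alpha_k^2\langle d_x,d_z\rangle\le\mu_k\alpha_k^2\delta_k^2. \tag{4.3}$$

**Lemma 4.1.** *A trajectory for (4.2) whose Gram matrix is zero is a run on an LO problem.*

**Proof.** Let $L$ be the span of the vectors $Dx^k$. Take a basis of $L^\perp$ as the rows of $A$, and put $b=Ax^0$ and $c=z^0$. Every $Dz^k$ lies in $L^\perp$, so all the pairs are strictly feasible. With a suitable $\Delta y$, the pair $(Dx^k,Dz^k)/\alpha_k$ solves (2.1) for $Q=0$. By uniqueness, it is the search direction. □

It remains to find a trajectory of small dimension with Gram matrix $-G$. Put $F_k(w)=w(1+\gamma_k(w))$. Throughout this section we assume the following stability condition.

**(S)** There are positive numbers $\bar w_0,\dots,\bar w_K$ with $\bar w_{k+1}=F_k(\bar w_k)$, and numbers $0<\eta\le\frac12$, $\beta_k\ge0$ and $\lambda_k\ge1$, with two properties. First, with $\Lambda=\prod_k\lambda_k$ and $\omega=\eta/(16\Lambda)$,

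$$\sum_k\beta_k^2\le\omega/16. \tag{4.4}$$

Second, whenever $|\log(w/\bar w_k)|\le\eta$,

$$|\gamma_k(w)|\le\beta_k,\qquad \Big|\log\frac{F_k(w)}{\bar w_{k+1}}\Big|\le\lambda_k\Big|\log\frac w{\bar w_k}\Big|. \tag{4.5}$$

### 4.2. A block with two variables

Fix $0\le l<K$ and an *input* $u=(u_0,\dots,u_{K-1})^t$ with $u_k=0$ for $k<l$. Put $\kappa=\sqrt{2\bar w_l/\bar w_0}$. The *block* is the two-dimensional trajectory $(\xi^k,\zeta^k)$ defined by $\xi^0=\zeta^0=\sqrt{\bar w_0}\,(1,1)$ and

$$D\xi^k=a_k(1,-1),\qquad b_k=D\zeta_2^k-D\zeta_1^k,\qquad \kappa a_k+b_k/\kappa=\sqrt2\,u_k.$$

These conditions determine each step. Indeed, (4.1) gives $b_k=s_ka_k+t_k$, where

$$s_k=\frac{\zeta_1^k}{\xi_1^k}+\frac{\zeta_2^k}{\xi_2^k},\qquad t_k=\zeta_2^k\gamma_k(\xi_2^k\zeta_2^k)-\zeta_1^k\gamma_k(\xi_1^k\zeta_1^k).$$

Therefore $a_k=(\sqrt2\,\kappa u_k-t_k)/(\kappa^2+s_k)$.

We say that the block *exists* if its coordinates stay positive up to index $K$. Its *output* and its *load* are then

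$$r_k=\frac{\kappa a_k-b_k/\kappa}{\sqrt2},\qquad P=\sum_k\Big\|\frac{D\xi^k}{\xi^k}\Big\|^2.$$

The essential property is that the output starts at least one step after index $l$.

**Lemma 4.2.** *A block joined with its mirror has Gram matrix $rr^t-uu^t$. Moreover, $r_k=0$ for all $k\le l$.*

**Proof.** The $(j,k)$ entry of the Gram matrix is $-a_jb_k-b_ja_k=r_jr_k-u_ju_k$.

By induction, $t_k=a_k=b_k=0$ for $k<l$, and

$$\xi^k=\sqrt{\bar w_0}\,(1,1),\qquad \zeta^k=\frac{\bar w_k}{\sqrt{\bar w_0}}\,(1,1)\qquad(k\le l).$$

Thus $r_k=0$ for $k<l$. Also $t_l=0$ and $s_l=\kappa^2$, so $b_l=\kappa^2a_l$ and $r_l=0$. □

**Lemma 4.3.** *If a block exists and $P\le\omega$, then each of its coordinates satisfies*

$$\Big|\frac{D\xi_i^k}{\xi_i^k}\Big|\le\frac14,\quad\Big|\frac{D\zeta_i^k}{\zeta_i^k}\Big|\le\frac14\quad(k<K),\qquad \Big|\log\frac{\xi_i^k\zeta_i^k}{\bar w_k}\Big|\le\frac\eta4\quad(k\le K), \tag{4.6}$$

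$$\Big|\log\frac{(\xi_i^k+sD\xi_i^k)(\zeta_i^k+sD\zeta_i^k)}{\bar w_k}\Big|\le\eta+3\beta_k\qquad(k<K,\ 0\le s\le2). \tag{4.7}$$

**Proof.** Fix $i$ and write

$$w_k=\xi_i^k\zeta_i^k,\quad g_k=D\xi_i^k/\xi_i^k,\quad h_k=D\zeta_i^k/\zeta_i^k,\quad \ell_k=|\log(w_k/\bar w_k)|.$$

We have $\ell_0=0$. Suppose that $\ell_0,\dots,\ell_k\le\eta/4$. Then $|g_k+h_k|\le\beta_k\le\sqrt\omega/4$ and $|g_k|\le\sqrt\omega$. Since $\omega\le1/32$,

$$|g_k|,|h_k|\le\tfrac54\sqrt\omega<\tfrac14,\qquad |g_kh_k|\le\min\{\tfrac54\omega,\ \tfrac32g_k^2+\tfrac12\beta_k^2\}.$$

Next,

$$w_{k+1}=w_k(1+g_k)(1+h_k)=F_k(w_k)\Big(1+\frac{g_kh_k}{1+\gamma_k(w_k)}\Big).$$

Using $|\log(1+X)|\le\frac43|X|$ for $|X|\le\frac14$, we obtain

$$\ell_{k+1}\le\lambda_k\ell_k+2|g_kh_k|\le\lambda_k\ell_k+3g_k^2+\beta_k^2.$$

Iterating gives $\ell_{k+1}\le\Lambda(3\omega+\omega/16)\le\eta/4$. This proves (4.6).

The product in (4.7) equals $w_k(1+X)$, where

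$$|X|=|s(g_k+h_k)+s^2g_kh_k|\le2\beta_k+5\omega<\tfrac14.$$

So the left side of (4.7) is at most $\eta/4+\frac43(2\beta_k+5\omega)\le\eta+3\beta_k$. □

A large input must be shared among several blocks.

**Lemma 4.4.** *For every input $u$, there are finitely many $\rho_j\ge0$ with $\sum_j\rho_j^2=1$ such that the blocks with inputs $\rho_ju$ exist and have load at most $\omega$. At most one of these loads differs from $\omega$.*

**Proof.** Call $\rho\in[0,1]$ admissible if the block with input $\rho u$ exists and has load at most $\omega$. The value $0$ is admissible, with load $0$.

The recursion is continuous in $\rho$ and in the positive state. Hence an admissible value with load less than $\omega$ has a neighborhood in $[0,1]$ of admissible values. By (4.6), all coordinates of admissible blocks are at least $(3/4)^K\sqrt{\bar w_0}$. Passing to the limit one step at a time shows that the admissible set is closed.

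Let $[0,\rho^*]$ be the largest admissible interval starting at $0$. Then $\rho^*>0$. If $\rho^*=1$, one block suffices. Otherwise the load at $\rho^*$ equals $\omega$. We then take $\lfloor(\rho^*)^{-2}\rfloor$ copies of $\rho^*$, and one smaller value that makes the sum of squares equal to $1$. □

### 4.3. Elimination of the Gram matrix

**Theorem 4.5.** *Assume* (S). *For every symmetric positive semidefinite $K\times K$ matrix $G$, there is a trajectory with Gram matrix $-G$ that starts at $\xi^0=\zeta^0=\sqrt{\bar w_0}\,e$, satisfies (4.6) and (4.7), and has dimension*

$$N\le8K+\frac{256\Lambda}{\eta}\sum_k\frac{G_{kk}}{\bar w_k}. \tag{4.8}$$

*In particular, a run whose functions (4.2) satisfy* (S) *has a lifting with $N$ additional variables.*

**Proof.** We construct symmetric positive semidefinite matrices $G^{(0)}=G,G^{(1)},\dots,G^{(K)}$ such that the rows of $G^{(l)}$ with index less than $l$ vanish.

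If $G^{(l)}_{ll}=0$, then row $l$ already vanishes, and we put $G^{(l+1)}=G^{(l)}$.

Otherwise, let $u$ be column $l$ of $G^{(l)}$ divided by $(G^{(l)}_{ll})^{1/2}$. Then $u_k=0$ for $k<l$. The Schur complement $G^{(l)}-uu^t$ is positive semidefinite, and its rows $0,\dots,l$ vanish. Append the blocks given by Lemma 4.4 for $l$ and $u$, together with their mirrors. Let $r^{(j)}$ be their outputs. By Lemma 4.2, adding their Gram matrices to $G^{(l)}$ gives

$$G^{(l+1)}=G^{(l)}-uu^t+\sum_jr^{(j)}(r^{(j)})^t.$$

This matrix is positive semidefinite, and its rows $0,\dots,l$ vanish. At the end $G^{(K)}=0$, so the appended coordinates have Gram matrix $-G$.

We now count them. Put $E=\sum_kG_{kk}/\bar w_k$. In the notation of Lemma 4.3, the diagonal entries give

$$E=\sum_{\text{coordinates}}\ \sum_k\frac{w_k}{\bar w_k}\,(-g_kh_k).$$

For a coordinate of a block,

$$-g_kh_k=g_k^2-\gamma_k(w_k)g_k\ge\tfrac12(g_k^2-\beta_k^2),\qquad \tfrac12\le w_k/\bar w_k\le2.$$

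Its $k$-th term is therefore at least $g_k^2/4-\beta_k^2$. The mirror coordinate contributes the same term. By (4.4), a block and its mirror together contribute at least $P/2-\omega/4$.

Let $S$ be the number of blocks with load $\omega$. There are at most $K$ other blocks, so $E\ge(S-K)\omega/4$. Hence $N\le4(S+K)\le8K+16E/\omega$, which is (4.8).

The last assertion follows from Lemma 4.1. □

### 4.4. Effect on the proximity measures

**Lemma 4.6.** *Consider the lifting of Theorem 4.5 at step $k$. Suppose that, for all trial steps in $[0,2\alpha_k]$, the new coordinates satisfy $v_i\ge\frac12$, $|v_i-1|\le B$ and $|\psi'(v_i)|\le B$, where $B\alpha_k\le1$. Then the same trial steps in this interval are strictly feasible in both problems, and*

$$0\le\hat\Phi_k-\Phi_k\le NB^2,\qquad 0\le\hat\delta_k^2-\delta_k^2\le NB^2,$$

$$|\hat f_k'(\alpha)-f_k'(\alpha)|\le3NB^2+4B\alpha_k\delta_k^2.$$

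**Proof.** The statement on feasibility follows from (4.6). The first two bounds follow from $\psi(t)\le\psi'(t)(t-1)$ and the definition of $\delta$.

For a new coordinate, $v(\alpha)^2=v^2-\alpha v\psi'(v)+\alpha^2d_xd_z$, and $v(\alpha)\ge v/2$ by (4.6). Therefore

$$\Big|\frac d{d\alpha}\psi(v(\alpha))\Big|=\frac{|\psi'(v(\alpha))|}{2v(\alpha)}\,\big|2\alpha d_xd_z-v\psi'(v)\big|\le B^2+4B\alpha_k|d_xd_z|.$$

Each new product $d_xd_z$ is at most $B^2/4$. Their sum is at least $-\delta_k^2$, because the sum over all $n+N$ coordinates is zero. Their absolute values thus sum to at most $NB^2/2+\delta_k^2$. Summing the last display completes the proof. □

## 5. Transfer of iteration bounds

### 5.1. One outer iteration

**Theorem 5.1.** *Let $0<\nu\le1$.*

(i) *For every kernel, every recentering run has a $\nu$-close lifting with $\hat\Phi_0=\Phi_0$.*

(ii) *Suppose also that $\psi''\ge m>0$, that the steps satisfy (2.2) and $\alpha_k\le1$, and that $\Phi_0\le R\tau$ and $K\le R\tau$. Then one can take $N\le C\tau/\nu$, where $C$ depends only on $\psi,R,\sigma$. If all steps are at most $1/(2M)$, with $M$ as in (3.1), then $C$ depends only on $m,R,\sigma$.*

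**Proof.** Take $\bar w_k=\mu$ for all $k$. The new coordinates start at $v_i=1$, so $\hat\Phi_0=\Phi_0$. Put $\alpha^*=\max_k\alpha_k$, $T=\sum_k\alpha_k$ and $\eta=t/M$, where $0<t\le\frac12$ will be small.

If $|\log(w/\mu)|\le\eta$, then (3.1) gives

$$|\gamma_k(w)|\le\alpha_kM\big|1-\sqrt{\mu/w}\big|\le\alpha_kM|\log(w/\mu)|.$$

So we take $\beta_k=t\alpha_k$. When $t\alpha^*\le\frac12$, we have $|\log(1+\gamma_k(w))|\le2|\gamma_k(w)|$, and the sign of $\log(1+\gamma_k(w))$ is opposite to that of $\log(w/\mu)$. Thus (4.5) holds with

$$\lambda_k=\max\{1,2M\alpha_k\},\qquad \Lambda\le\exp(2MT).$$

Since $\sum_k\beta_k^2\le t^2\alpha^*T$, condition (4.4) holds once $256\Lambda M\alpha^*Tt\le1$. By (4.3) and Theorem 4.5,

$$N\le8K+\frac{256\Lambda M}{t}\sum_k\alpha_k^2\delta_k^2.$$

Put $B=t(1+3M\alpha^*)$. By (4.7), the new coordinates satisfy $|\log v_i|\le B/(2M)$ along the trial steps. By (3.1), Lemma 4.6 applies as soon as $B\le1$ and $B\alpha^*\le1$.

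For (i), the run is fixed, so $N=O(1/t)$ and $B=O(t)$. All the errors in Lemma 4.6 tend to zero with $t$, while $\Phi_k$ and $\delta_k$ are positive.

For (ii), Lemma 3.1 gives $T\le2R/(\sigma m)$ and $\sum_k\alpha_k^2\delta_k^2\le\alpha^*R\tau/\sigma$. So $\Lambda$ and $M\alpha^*$ are bounded in terms of $\psi,R,\sigma$. If $\alpha^*\le1/(2M)$, both are at most $1$.

With constants of the stated kind, all the conditions on $t$ hold for $t\le1/C'$, and

$$N\le C'\tau/t,\qquad B\le C't.$$

Since $\Phi_k>\tau$ and $\delta_k^2\ge m\tau/2$, Lemma 4.6 shows that the lifting is $C''t$-close. Take $t=\nu/\max\{C',C''\}$. □

Fix $\psi$, $\tau$, $R$ and a cap $\alpha^*\le1$. Let $K_{CQP}(n;\sigma,\sigma')$ be the supremum of the lengths of recentering runs that have at most $n$ variables, start with $\Phi_0\le R\tau$, and obey $W(\sigma,\sigma')$. Define $K_{LO}$ in the same way for LO problems. Clearly $K_{LO}\le K_{CQP}$.

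**Corollary 5.2.** *For every kernel,*

$$\sup_nK_{CQP}(n;\sigma,\sigma')=\sup_nK_{LO}(n;\sigma,\sigma').$$

*If $\psi''\ge m>0$ and $0<\nu<\sigma/2$, then, with $C$ from Theorem 5.1,*

$$\min\{K_{CQP}(n;\sigma,\sigma'),\lfloor R\tau\rfloor\}\le K_{LO}(n+C\tau/\nu;\ \sigma-2\nu,\ \sigma'+\nu).$$

**Proof.** A lifting of a recentering run is a recentering run, because $\hat\Phi_k\ge\Phi_k$. The finitely many strict inequalities in the Wolfe rule survive in a sufficiently close lifting, so Theorem 5.1(i) gives the equality.

For the inequality, truncate the run to at most $\lfloor R\tau\rfloor$ steps, and apply Theorem 5.1(ii) and Lemma 2.1. □

For example, let $\psi$ be strongly convex and $\tau=\Theta(n)$. Suppose that a bound $O(n^a\log^bn)$ with $a<1$ is proved for these recentering runs in LO, for all Wolfe constants. Then it also holds for CQP, even if its proof uses orthogonality throughout.

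### 5.2. Complete executions

**Theorem 5.3.** *Let $\psi$ satisfy* (E), *and let $R\ge1$ and $0<\sigma\le1$. There are $c_*,C>0$, depending only on $\psi,R,\sigma$, with the following property.*

*Consider an execution with $K$ steps and at most $J\ge1$ updates. Assume that $\tau\ge n/R$, that $\Phi\le Rn$ in every state, and that the steps satisfy (2.2) and $\alpha_k\le\alpha^*$, where*

$$\chi:=M\alpha^*J\le c_*.$$

*Then the execution has a lifting whose new primal and dual coordinates all start at $\sqrt{\mu^{\rm in}}$, with*

$$N\le8K+512M\sum_k\alpha_k^2\delta_k^2\le8K+C\chi n. \tag{5.1}$$

*The lifting is $\nu$-close for $\nu=C(K/n+\chi)$, and $\Phi\le\hat\Phi\le\Phi+\nu\tau$ in every state.*

**Proof.** Take $\bar w_0=\mu^{\rm in}$ and $\eta=1/(2M)$, and put $\bar m=\max\{m,2\}$. In a state $(x^k,z^k;\mu)$, write $\bar v=\sqrt{\bar w_k/\mu}$. We choose $c_*\le1/(6\bar m)$, so in particular $M\alpha^*\le\frac14$.

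*Step 1: condition* (S). Let $t=\sqrt{w/\mu_k}$ satisfy $\log t\ge-1/M$. By Lemma 3.2(ii), $1-\alpha_kH(t)\ge\frac34$ and

$$\frac{d\log F_k(w)}{d\log w}=1-\frac{\alpha_ktH'(t)}{2(1-\alpha_kH(t))}\in[\tfrac12,1].$$

Also $F_k(\mu_k)=\mu_k$, and updates increase $\bar v$. By induction, $\bar v\ge1$ in every state. Hence (4.5) holds with $\lambda_k=1$ and $\beta_k=\bar m\alpha_k$.

The steps form at most $J$ recentering runs. Lemma 3.1 gives

$$\sum_k\alpha_k\le\frac{2R^2J}{\sigma m},\qquad \sum_k\alpha_k^2\delta_k^2\le\frac{\alpha^*RnJ}{\sigma}.$$

For small $c_*$, the first bound yields $\sum_k\beta_k^2\le1/(512M)$, which is (4.4). Now (5.1) follows from Theorem 4.5, (4.3) and $\bar w_k\ge\mu_k$.

*Step 2: $\bar v$ is bounded.* Choose $0<t_-\le1\le t_+$ with $\{t:\psi(t)\le2R\}\subset[t_-,t_+]$. In every state, at least half of the original coordinates $v_i$ lie in this interval. Together with (3.2), this gives

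$$nt_-^2/2\le\|v\|^2\le C_0n,\qquad C_0=\big(1+\sqrt{2R/m}\big)^2.$$

Since $H<m$, it also gives

$$\frac{\sum_iv_i^2H(v_i)}{\|v\|^2}\le m-c_0,\qquad c_0=\frac{t_-^2\,(m-H(t_+))}{2C_0}>0.$$

As $G_{kk}\ge0$, it follows that

$$\langle x^{k+1},z^{k+1}\rangle\ge\big(1-\alpha_k(m-c_0)\big)\langle x^k,z^k\rangle\ge\tfrac34\langle x^k,z^k\rangle. \tag{5.2}$$

Choose $V_0\ge1$ with $H(V_0)\ge m-c_0$, and consider

$$Y_k=\frac{n\bar w_k}{\langle x^k,z^k\rangle}=\frac{n\bar v^2}{\|v\|^2}.$$

Updates do not change this ratio, and $Y_0\le2/t_-^2$. There are two cases at step $k$.

- If $\bar v\ge V_0$, then $\bar w_{k+1}\le(1-\alpha_k(m-c_0))\bar w_k$. By (5.2), $Y_{k+1}\le Y_k$.
- If $\bar v<V_0$, then $Y_k\le2V_0^2/t_-^2$ and $\bar w_{k+1}\le\bar w_k$. By (5.2), $Y_{k+1}\le3V_0^2/t_-^2$.

Thus $\bar v\le V:=\sqrt{3C_0}\,V_0/t_-$ in every state.

*Step 3: closeness.* We have $\eta+3\beta_k\le1/M$. By (4.6) and (4.7), the new coordinates satisfy

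$$\exp(-1/(2M))\le v_i\le2V$$

in every state and along all trial steps in $[0,2\alpha_k]$. On this range, $|v_i-1|$ and $|\psi'(v_i)|=v_i|H(v_i)|$ are at most $B=2V\bar m$. In particular, $0\le\hat\Phi-\Phi\le NB^2$ in every state.

For $c_*\le1/B$, Lemma 4.6 applies. The remaining claims follow from (5.1), $\alpha_k\le\chi$, $\Phi_k>\tau\ge n/R$ and $\delta_k^2\ge mn/(2R)$. The constants depend on $\psi$ only through $m$ and $V$. □

Fix $\psi$ with (E), $\theta$, a cap $\alpha^*$, and the threshold $\tau=\tau_0n$. Let $I_{CQP}$ be the supremum of the numbers of steps in executions that have $n$ variables, start at $(e,e;1)$, make at most $J$ updates, and obey $W(\sigma,\sigma')$.

Define $I_{LO}^\nu$ in the same way for LO problems with between $n$ and $(1+\nu)n$ variables, with two tolerances: the rule is $W(\sigma-2\nu,\sigma'+\nu)$, and an update is permitted whenever $\Phi\le(1+\nu)\tau$. Steps are still taken only when $\Phi>\tau$.

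**Corollary 5.4.** *There is $c'>0$, depending only on $\psi,\theta,\tau_0,\sigma$, such that, if $0<\nu<\sigma/2$ and $M\alpha^*J\le c'\nu$, then*

$$\min\{I_{CQP},\lfloor c'\nu n\rfloor\}\le I_{LO}^\nu.$$

**Proof.** Truncate an execution to at most $\lfloor c'\nu n\rfloor$ steps, and take $R$ from Lemma 3.2(iii). For small $c'$, Theorem 5.3 gives a $\nu$-close lifting that starts at $(e,e;1)$ and has $N\le\nu n$. It has $\hat\Phi>\tau$ at each step and $\hat\Phi\le(1+\nu)\tau$ at each update. Lemma 2.1 completes the proof. □

**Remark 5.5.** The proofs of Theorems 5.1 and 5.3 use the original problem only through the fact that $G$ is symmetric positive semidefinite. For a run on a monotone linear complementarity problem, $G+G^t$ has this property. Joining the run to its mirror produces this Gram matrix and doubles $\Phi$, $\delta^2$ and $f_k$. Both theorems therefore apply to the doubled run, with $2n$ and $2\tau$ in place of $n$ and $\tau$.

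## 6. The parameterized kernel function

For the kernel (1.1),

$$H(t)=2-t^{-1}-t^{-(p+3)},\qquad \psi_p''(t)=2+(p+2)t^{-(p+3)}.$$

So (E) holds, $m=2$, and we may take $M=2(p+4)$. Put $q=\frac{p+3}{2(p+2)}$, so that $\frac12<q<\frac34$. The algorithm of [4] uses the step

$$\tilde\alpha(\delta)=\frac1{2+(p+2)(4\delta+2)^{2q}}.$$

We use two results of [4], valid for $\tau\ge1$. This step satisfies (2.2) with $\sigma=1$ (Lemmas 4.6 and 6.8). An outer iteration that starts with proximity $\Phi_0$ takes $O((p+2)\Phi_0^q)$ steps, with an absolute constant (Section 6.2).

**Theorem 6.1.** *Fix $0<\theta<1$ and $\tau_0>0$, and let $\tau=\tau_0n\ge1$. There are $c_1,C_1>0$, depending only on $\theta$ and $\tau_0$, such that the following holds for every $p>0$.*

*An execution from $(e,e;1)$ with the step $\tilde\alpha$, $K$ steps and $1\le J\le c_1\sqrt n$ updates has a lifting that starts at $(e,e;1)$ and has*

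$$N\le72K.$$

*The lifting is $\nu$-close for $\nu=C_1(p+2)n^{q-1}J$. Moreover, $\Phi\le\hat\Phi\le\Phi+\nu\tau$ in every state, and $\tilde\alpha(\hat\delta_k)\le\alpha_k\le(1+\nu)\tilde\alpha(\hat\delta_k)$.*

**Proof.** We first check that the constants of Theorem 5.3 can be chosen independently of $p$. This holds for $R$ by Lemma 3.2(iii). It holds for $t_\pm$ because $\psi_p(t)\ge t^2-t-\log t$. For $t\ge1$ we have $2-2/t\le H(t)\le2-1/t$. This bounds $c_0$ from below and allows a uniform choice of $V_0$, and hence of $V$.

At each step, $\delta_k^2\ge\Phi_k>n/R$. Therefore

$$(4\delta_k+2)^{2q}\ge\max\{\sqrt n/R,\ 4\delta_k\},$$

and so

$$M\alpha_k\le\frac{4R}{\sqrt n},\qquad M\alpha_k^2\delta_k^2\le\frac{2(p+4)}{16(p+2)^2}<\frac18.$$

Thus $\chi\le4RJ/\sqrt n\le c_*$ for small $c_1$, and (5.1) gives $N\le8K+64K$.

The value of $\nu$ follows from $K=O((p+2)n^qJ)$ and $q>\frac12$. The last assertion follows from $\delta_k\le\hat\delta_k\le\sqrt{1+\nu}\,\delta_k$ and $q<1$. □

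Take $p=\frac12\log n-2$, as in [4], and $J=O(\log\frac n\varepsilon)$. If $\log\frac n\varepsilon=o(\sqrt n/\log n)$, then $\nu=o(1)$, and the number of variables of the linear program is

$$n+O\Big(\sqrt n\,\log n\,\log\frac n\varepsilon\Big)=n+o(n).$$

## 7. Examples

Both examples use the problem $\min\{\frac12\|x\|^2:x\ge0\}$. Here $z=x$, and a step sends $v$ to $v-\frac\alpha2\psi'(v)$.

**Example 1: $K$ additional variables can be necessary.** Each new coordinate contributes a matrix of rank at most one to the Gram matrix. Every lifting therefore has $N\ge\operatorname{rank}G$.

Take $\psi_p$ with $p$ a positive integer, $K\le n$, and any numbers $\mu_k>0$ and $0<\alpha_k<1$. Step $k$ acts on each coordinate of $x$ by a rational map

$$T_k(t)=(1-\alpha_k)t+A_k+B_kt^{-(p+2)},\qquad A_k,B_k>0.$$

This map preserves positivity and sends both $0$ and $\infty$ to $\infty$.

Put $X_0(t)=t$ and $X_{k+1}=T_k\circ X_k$. Each $X_k$ is nonconstant and fixes $\infty$, so it has a finite complex zero. At that zero, $X_0,\dots,X_k$ are finite, since a value $\infty$ would persist, while $X_{k+1}$ has a pole. Hence the $K$ functions $X_{k+1}-X_k$ are linearly independent.

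Being rational, they are independent on every interval. So there are $K$ points, arbitrarily close to $1$, at which their evaluation matrix is nonsingular. Use these points as $K$ coordinates of $x^0=z^0$, and set the other coordinates to $1$. Then $Dx^0,\dots,Dx^{K-1}$ are independent, so $\operatorname{rank}G=K$ and $N\ge K$.

In particular, take $\mu_k$ and $\alpha_k$ from an execution as in Theorem 6.1, with $c_1$ reduced if necessary. By continuity, a sufficiently small perturbation of the start satisfies Theorem 5.3 with $\sigma=\frac12$ and slightly larger $\tau$ and $R$. It also keeps $M\alpha_k^2\delta_k^2<\frac18$. The least possible $N$ for this run lies between $K$ and $72K$.

**Example 2: a centered start requires some restriction on the steps.** Take any kernel and $\theta\ge\frac34$, and start at $(e,e;1)$. After one update, $v=te$ with $t=(1-\theta)^{-1/2}\ge2$. Exact line search reaches $v=e$ with the step $\alpha=2(t-1)/\psi'(t)$.

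On an LO problem started at $(e,e;1)$, the same step multiplies the duality gap by

$$1-\alpha H(t)=\frac2t-1\le0.$$

So this run has no lifting that starts at $(e,e;1)$.

**Comments.** Example 1 shows that the dependence on $K$ in (5.1) is optimal up to a constant factor. Example 2 shows that Theorem 5.3 fails if the steps are unrestricted. It does not show that the cap must decrease like $1/J$, and we do not know whether a constant cap suffices.

## 8. Conclusion

Under the hypotheses of Theorems 5.1 and 5.3, a quadratic objective produces no sequence of iterates that a linear program of comparable size cannot reproduce exactly. The linear program depends on the run, so the construction compares worst cases and is not a method for solving CQP. For Wolfe line searches, it turns Remark 5.2 of [4] from an agreement between two upper bounds into a comparison of the true worst-case counts, with the tolerances and restrictions stated in Corollaries 5.2 and 5.4. In these settings, upper bounds need only be proved for LO, and lower bounds need only be constructed for CQP.

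## References

1. Anitescu, M., Lesaja, G., Potra, F.A., *Equivalence between different formulations of the linear complementarity problem*, Optim. Methods Softw. 7, 265–290 (1997).
2. Bai, Y.Q., El Ghami, M., Roos, C., *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. 15, 101–128 (2004).
3. Ben-Tal, A., Nemirovski, A., *On polyhedral approximations of the second-order cone*, Math. Oper. Res. 26, 193–205 (2001).
4. Boudjellal, N., Roumili, H., Benterki, D., *Complexity analysis of interior point methods for convex quadratic programming based on a parameterized kernel function*, Bol. Soc. Paran. Mat. (3s.) 40, 1–16 (2022).
5. Cai, X.Z., Wang, G.Q., Zhang, Z.H., *Complexity analysis and numerical implementation of primal-dual interior-point methods for convex quadratic optimization based on a finite barrier*, Numer. Algorithms 62, 289–306 (2013).
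6. Egerváry, E., *On the contractive linear transformations of n-dimensional vector space*, Acta Sci. Math. (Szeged) 15, 178–182 (1954).
7. Kailath, T., Sayed, A.H., *Displacement structure: theory and applications*, SIAM Rev. 37, 297–386 (1995).
8. Kojima, M., Mizuno, S., Yoshise, A., *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program. 44, 1–26 (1989).
9. Lesaja, G., Roos, C., *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optim. 20, 3014–3039 (2010).
10. Minty, G.J., *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29, 341–346 (1962).
11. Monteiro, R.D.C., Adler, I., *Interior path following primal-dual algorithms. Part II: Convex quadratic programming*, Math. Program. 44, 43–66 (1989).
12. Peng, J., Roos, C., Terlaky, T., *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, Princeton (2002).
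13. Taylor, A.B., Hendrickx, J.M., Glineur, F., *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. 161, 307–345 (2017).
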